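\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\phi}{\varphi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcounter{stm}[section]
\renewcommand{\thestm}{\thesection.\arabic{stm}}
\newcommand{\stm}[1]{\par\bigskip\noindent\refstepcounter{stm}{\bf\thestm\ #1.}\ }
\newcommand{\Proof}{\par\medskip\noindent{\bf Proof.} }
\newcommand{\Halmos}{\hfill$\square$\par}

\title{Bessel and binomial bounds\\ in the generalized Kanter inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mattner (2006) bounded the probability that a sum of independent symmetric
random vectors falls into a union of $m$ small sets, in terms of the
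probabilities $p_i$ that the summands are large. He asked for sharp bounds of
Kanter's Bessel function type when $m\ge2$. We show that the supremum given
$\lambda=\sum p_i$ is a symmetrized Poisson probability whenever
$\lambda\ge m^2$, and that for $m\ge2$ this fails at $\lambda=m^2-1$. For
$\lambda\le m^2-1$ we prove a binomial bound, which is attained when $\lambda$
is an integer and $\lambda+m$ is odd. Both Mattner's inequality and the new
bounds are extended to products of independent random isometries of any
pseudometric space, with the stable translation length replacing the norm.
\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{{\em Mathematics Subject Classification:} 60E15, 60G50, 33C10.}
\footnotetext{{\em Keywords and phrases:} Bernoulli convolution, concentration
function, modified Bessel function, random isometry, symmetric three point
convolution.}}

\section{Introduction}

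Let $X_1,\ldots,X_n$ be independent symmetric random vectors in a seminormed
space, with $\P(\|X_i\|\ge h)\ge p_i$ for some $h>0$ and $p\in[0,1]^n$. Let $U$
be a union of $m$ measurable sets, within each of which all distances are less
than $2h$. Building on Kleitman (1970) and Kanter (1976), Mattner (2006,
Theorem 2.4) proved
\begin{equation}\label{Mattner}
 \P\Big(\sum_{i=1}^nX_i\in U\Big)\ \le\ q_m(p):=\mathrm Q_p([-m+1,m])
 =\E\,\phi_m(K_p).
\end{equation}
Here $\mathrm Q_p$ is the convolution of the laws
$(1-p_i)\delta_0+\frac{p_i}2(\delta_{-1}+\delta_1)$, the variable $K_p$ counts
the successes in independent trials with success probabilities $p_i$, and
$\phi_m(k)$ is $2^{-k}$ times the sum of the $m$ largest binomial coefficients
of order $k$. The bound is attained, but it depends on all the $p_i$ in a
complicated way. Put $|p|:=\sum p_i$ and
\[
 M_m(\lambda):=\sup\{q_m(p): n\in\N,\ p\in[0,1]^n,\ |p|=\lambda\}
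 \qquad(\lambda\ge0).
\]
Kanter's Bessel function bound, for which we refer to Mattner \& Roos (2007,
Theorem 2.1 and Remark 2.2(a)), says that
\begin{equation}\label{Kanter}
 M_1(\lambda)=e^{-\lambda}\big(I_0(\lambda)+I_1(\lambda)\big)
 \qquad(\lambda\ge0),
\end{equation}
where $I_j$ is the modified Bessel function of order $j$. Finding analogous
bounds for $m\ge2$ is posed as an open problem after Theorem 2.4 of Mattner
(2006). Mattner \& Roos (2007, Remark 2.2(d)) also ask for the value of $M_m$,
their $G_{2m}$. They point out that the obvious candidate
\[
 H_m(\lambda):=e^{-\lambda}\Big(I_0(\lambda)+2\sum_{j=1}^{m-1}I_j(\lambda)
 +I_m(\lambda)\Big)
\]
is too small for small $\lambda$.

Our main result, Theorem \ref{main}, determines up to one unit the point from
which this candidate is correct, and supplies a bound for the remaining range.
Let $N_m:=\{k\in\Z: k\ge-1,\ k+m\text{ odd}\}$ and $\phi_m(-1):=1$. Let $L_m$ be
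the function that agrees with $\phi_m$ on $N_m$ and is affine between
consecutive points of $N_m$. We prove for every $m\ge2$ that
\begin{align}
 M_m(\lambda)&=H_m(\lambda) &&(\lambda\ge m^2),\label{intro1}\\
 L_m(\lambda+1)\le M_m(\lambda)&\le L_m(\lambda) &&(0\le\lambda\le m^2-1),
 \label{intro2}
\end{align}
and that $M_m\le\max(L_m,H_m)$ everywhere. The upper bound in \eqref{intro2} is
attained at each $\lambda\in N_m$ in its range. At $\lambda=m^2-1$ it is
strictly greater than $H_m(\lambda)$, so $m^2$ is the least integer threshold
for \eqref{intro1}. Thus the extremal case changes from a Rademacher sum at
$m^2-1$ to a symmetrized Poisson limit at $m^2$. For
$\lambda\in\,]m-1,m^2[\,\setminus N_m$ we obtain the stated bounds, but not the
exact value of $M_m(\lambda)$.

For comparison, \eqref{Kanter} alone gives $M_m\le mH_1$. For large $m$ this is
trivial up to about $\lambda=2m^2/\pi$. At $\lambda=m^2$ it tends to
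$0.797\ldots$, whereas the true value tends to $0.682\ldots$.

Section \ref{sec2} strengthens \eqref{Mattner} itself. The vector space is
replaced by a group of isometries, and symmetry by a weaker coupling condition.
Section \ref{sec3} proves the main result and applies it to concentration and
tail probabilities. Section \ref{sec4} records the origins of the methods.

\section{Kanter's inequality for random isometries}\label{sec2}

Let $G$ be a group acting by isometries on a pseudometric space $(E,d)$. We
suppose that $G$ and $E$ carry $\sigma$-algebras making $d$, the group
operations and the action measurable. By subadditivity, the {\em stable
translation length}
\[
 \tau(g):=\lim_{l\to\infty}\frac{d(g^lx,x)}l=\inf_{l\in\N}\frac{d(g^lx,x)}l
 \qquad(g\in G)
\]
exists. It does not depend on $x\in E$, and $\tau(g^2)=2\tau(g)$. Fix $h>0$.
For $m\in\N_0$, call $U\subset E$ {\em $m$-small} if $U=\bigcup_{j=1}^mC_j$ with
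measurable, possibly empty, sets $C_j$ such that $d(x,y)<2h$ for $x,y\in C_j$.

\stm{Lemma}\label{split}
{\sl Let $m\in\N$, let $U$ be $m$-small, and let $a,b\in G$ satisfy
$\tau(ab^{-1})\ge2h$. Then there are an $(m+1)$-small set $U_+$ and an
$(m-1)$-small set $U_-$ with
$\one_{a^{-1}U}+\one_{b^{-1}U}\le\one_{U_+}+\one_{U_-}$.}

\Proof Put $g:=ab^{-1}$. We claim that $gC_r\cap U=\emptyset$ for some $r$.
Otherwise we can choose for each $r$ a point $x_r\in C_r$ and an index $j(r)$
with $gx_r\in C_{j(r)}$. The map $j$ has a cycle $r_1,\ldots,r_l,r_{l+1}=r_1$,
and then
\[
 l\,\tau(g)\le d(g^lx_{r_1},x_{r_1})
 \le\sum_{i=1}^ld(gx_{r_i},x_{r_{i+1}})<2hl,
\]
a contradiction. For $r$ as claimed, $b^{-1}C_r$ and $a^{-1}U$ are disjoint.
Take $U_+:=a^{-1}U\cup b^{-1}C_r$ and $U_-:=\bigcup_{j\ne r}b^{-1}C_j$.\Halmos

\stm{Theorem}\label{isom}
{\sl Let $X_1,\ldots,X_n$ be independent $G$-valued random variables and let
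$p\in[0,1]^n$. Suppose that for each $i$ there is a pair $(Y_i,Z_i)$, both of
whose components have the law of $X_i$, with
\begin{equation}\label{coupling}
 \P\big(\tau(Y_iZ_i^{-1})\ge2h\big)\ge p_i.
\end{equation}
Then $\P(X_n\cdots X_1x\in U)\le q_m(p)$ for every $x\in E$, $m\in\N$ and
$m$-small $U$.}

\Proof Put $\phi_0:=0$ and $q_0:=0$. Pascal's rule and the concavity of
$m\mapsto\phi_m(k)$ give
\begin{equation}\label{Pascal}
 \phi_m(k+1)=\tfrac12\big(\phi_{m-1}(k)+\phi_{m+1}(k)\big)\le\phi_m(k)
 \qquad(m\in\N,\ k\in\N_0).
\end{equation}
We use induction on $n$, for all $m\in\N_0$ at once. The cases $n=0$ and $m=0$
are trivial. Let $\mu$ be the law of $X_{n-1}\cdots X_1x$ and put
$u_j:=q_j(p_1,\ldots,p_{n-1})$. Then
\[
 \P(X_n\cdots X_1x\in U)=\E\,\tfrac12\big(\mu(Y_n^{-1}U)+\mu(Z_n^{-1}U)\big).
\]
By the induction hypothesis, the variable on the right never exceeds $u_m$. By
Lemma \ref{split} it is at most $\frac12(u_{m-1}+u_{m+1})$ on the event in
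\eqref{coupling}, and this number is at most $u_m$ by \eqref{Pascal}. So the
expectation is at most
\[
 (1-p_n)u_m+\tfrac{p_n}2(u_{m-1}+u_{m+1}),
\]
which equals $q_m(p)$, again by \eqref{Pascal}.\Halmos

\medskip\noindent{\bf Remark.} If $X_i$ and $X_i^{-1}$ have the same law, the
pair $(X_i,X_i^{-1})$ shows that we may take $p_i=\P(\tau(X_i)\ge h)$. For
translations of a seminormed space, $\tau$ is the seminorm, and we recover
\eqref{Mattner}. Equality holds for $G=E=\R$, $x=0$, $U=\,]-mh,mh]$ and
$X_i/h\sim\mathrm Q_{p_i}$.

For a noncommutative example, let $G=E=\mathrm{GL}_N(\R)$ act by left
multiplication, with $d(A,B):=\log\max(\|A^{-1}B\|,\|B^{-1}A\|)$ for an operator
norm. By the spectral radius formula, $\tau(A)$ is the maximum of
$\big|\log|\zeta|\big|$ over the complex eigenvalues $\zeta$ of $A$.

\section{The supremum given the sum of the $p_i$}\label{sec3}

The proof distinguishes two cases according to the variance
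$v(p):=\sum p_i(1-p_i)$ of $K_p$. For small variance, Jensen's inequality on an
exponential scale gives a binomial bound. For large variance, a Fourier estimate
shows that a maximizing $p$ has equal coordinates, which leads to the Poisson
limit. It then remains to compare the two bounds.

Let $W_k$ be a sum of $k$ independent random signs, so that
$\phi_m(k)=\P(-m<W_k\le m)$. Conditioning on the last sign shows, for
$k\in N_m$, that $\phi_m(k-1)=\phi_m(k)$ if $k\ge1$, and that
\begin{equation}\label{w}
 w_m(k):=\phi_m(k)-\phi_m(k+2)=\frac m{k+1}\,\P(W_{k+1}=m)\qquad(k\ge m-1),
\end{equation}
while $w_m(k)=0$ for $k<m-1$. With $f_p(y):=\prod_i(1-p_i+p_iy)$, Fourier
inversion gives
\begin{align}
 q_m(p)&=\frac1\pi\int_0^\pi f_p(\cos t)\sin(mt)\cot\frac t2\dd t,\label{Fq}\\
 H_m(\lambda)&=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos t)}\sin(mt)\cot\frac t2\dd t.
 \label{FH}
\end{align}
Hence $H_m(\lambda)=\lim_nq_m(\frac\lambda n,\ldots,\frac\lambda n)
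=\E\,\phi_m(\Pi_\lambda)$, where $\Pi_\lambda$ is Poisson with mean $\lambda$.
In particular $M_m\ge H_m$.

We shall use the following estimates, in which $y\in\,]0,1]$:
\begin{equation}\label{f}
 |p|\le\frac{f_p'(y)}{f_p(y)}\le\frac{|p|}y,\qquad
 y^{|p|}\le f_p(y)\le e^{-|p|(1-y)},\qquad
 |f_p(-y)|\le f_p(y)e^{-2v(p)y}.
\end{equation}
The first holds because $y\le1-p_i+p_iy\le1$, and the second follows by
integration. The third follows from
\[
 (1-p_i-p_iy)^2=(1-p_i+p_iy)^2-4p_i(1-p_i)y
 \le(1-p_i+p_iy)^2\big(1-4p_i(1-p_i)y\big).
\]

In Lemmas \ref{concave}--\ref{signs} we fix $m\ge2$ and use the constants
$z=e^{-a}\in\,]0,1[$, $\beta$ and $\gamma:=\beta+0.3$ given by
\[
 \begin{array}{lll}
 m=2:& z^2=1/2, & \beta=1.9,\\
 m=3:& z^2=3/4, & \beta=2m^2/3=6,\\
 m\ge4:& a=4/(3m^2), & \beta=2m^2/3.
 \end{array}
\]
Note that $\gamma<m^2-1$. Let $\Psi$ be the function with $\Psi(z^k)=\phi_m(k)$
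for $k\in N_m$ that is affine between consecutive points $z^k$. Define
$\widehat H$ on $]0,1]$ by $\widehat H(z^\lambda)=H_m(\lambda)$.

\stm{Lemma}\label{concave}
{\sl The functions $\Psi$ and $\widehat H$ are increasing and concave, and
$\Psi(z^\lambda)\le L_m(\lambda)$ for $\lambda\ge0$.}

\Proof Put $\eta:=1-z^2$. For $m\ge4$ we have $a\le1/12$, and hence
\begin{equation}\label{eta}
 22/9\le\eta m^2\le8/3.
\end{equation}
The slopes of $\Psi$ are $w_m(k)/(\eta z^k)\ge0$. So we must show
$w_m(k+2)\ge z^2w_m(k)$ for $k\in N_m$ with $k\ge m-1$. With $j:=k+3$, formula
\eqref{w} gives $w_m(k+2)/w_m(k)=(j-1)(j-2)/(j^2-m^2)$. The claim thus reads
\[
 \eta j^2-3j+2+z^2m^2\ge0\qquad(j=m+2,m+4,\ldots).
\]
The left side is $(j-2)(j-4)/2$ for $m=2$, and $(j-5)(j-7)/4$ for $m=3$. For
$m\ge4$ its discriminant is negative, since \eqref{eta} gives
$4\eta(m^2+2-\eta m^2)\ge\frac{88}9\cdot\frac{23}{24}>9$. The inequality
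$\Psi(z^\lambda)\le L_m(\lambda)$ follows from the convexity of
$\lambda\mapsto z^\lambda$ and the monotonicity of $\Psi$.

By \eqref{FH},
\[
 -H_m'(\lambda)=\tfrac12e^{-\lambda}\big(I_{m-1}(\lambda)-I_{m+1}(\lambda)\big)
 =me^{-\lambda}I_m(\lambda)/\lambda>0 .
\]
Concavity of $\widehat H$ means that $-H_m'(\lambda)e^{a\lambda}$ increases,
that is, $\rho:=I_m'/I_m\ge1-a+1/\lambda$. As $z\ge1-a$, it suffices to prove
$\rho>z+1/\lambda$. This holds near $0$, where $\rho\sim m/\lambda$. Bessel's
equation gives $\rho'=1+m^2/\lambda^2-\rho/\lambda-\rho^2$. At a zero of
$\rho-z-1/\lambda$, the derivative of this function is therefore
\[
 \eta-3z/\lambda+(m^2-1)/\lambda^2.
\]
This is positive, because its discriminant is negative when $\eta(4m^2+5)>9$,
which holds in all three cases. So there can be no first zero.\Halmos

\stm{Lemma}\label{small}
{\sl If $v(p)\le\gamma$, then $q_m(p)\le\Psi(z^{|p|})$.}

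\Proof Let $K^*$ be whichever of $K_p$ and $K_p+1$ lies in $N_m$. Then
$\phi_m(K_p)=\Psi(z^{K^*})$, so $q_m(p)\le\Psi(\E z^{K^*})$ by Jensen's
inequality. We show that $\E z^{K^*}\le z^{|p|}$. Separating even and odd values
of $K_p$ gives
\[
 \E z^{K^*}=\tfrac{1+z}2f_p(z)\pm\tfrac{1-z}2f_p(-z).
\]
Put $c:=e^a-1-a$. Since $e^y\le1+y+cy^2/a^2$ for $y\le a$, we have
$f_p(z)z^{-|p|}\le e^{cv(p)}$. With \eqref{f} we get
$z^{-|p|}\E z^{K^*}\le\chi(v(p))$, where
\[
 \chi(v):=e^{cv}\Big(\tfrac{1+z}2+\tfrac{1-z}2e^{-2zv}\Big).
\]
As $\chi$ is convex with $\chi(0)=1$, it suffices to check $\chi(\gamma)<1$.
Evaluation gives $\chi(\gamma)<0.9981$ for $m=2$ and $\chi(\gamma)<0.9991$ for
$m=3$. For $m\ge4$ we have $a\le\frac1{12}$, and so
\[
 c\le\tfrac{18}{35}a^2,\qquad a\gamma\le\tfrac89+\tfrac1{40},\qquad
 1-z\ge\tfrac{23}{24}a,\qquad 2z\gamma>20.
\]
Therefore
$\log\chi(\gamma)\le c\gamma-\frac{1-z}2(1-e^{-2z\gamma})\le0.47a-0.479a<0$.
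\Halmos

\stm{Lemma}\label{large}
{\sl If $v(p)\ge\beta$ and $|p|\le(m+2)^2$, then
\[
 J(p):=\int_0^\pi f_p(\cos t)(1-\cos t)\sin t\,\sin(mt)\dd t>0.
\]}

\Proof Write $f:=f_p$, $\nu:=|p|$ and $v:=v(p)$, so that $\nu\ge v\ge\beta$.

{\em The case $m=2$.} Substituting $y=\pm\cos t$ and using \eqref{f}, we get
\[
 \frac{J(p)}2\ge\int_0^1f(y)\,y\sqrt{1-y^2}\;b(y)\dd y,\qquad
 b(y):=1-y-(1+y)e^{-3.8y}.
\]
Now $b(y)>0$ if and only if $\operatorname{artanh}y<1.9y$. So $b$ changes sign
exactly once in $]0,1[$, from plus to minus, say at $y_0$. The positive function
$\sigma(y):=f(y)y^{-17}\sqrt{1+y}$ is decreasing, by \eqref{f} and $\nu\le16$.
Hence
\[
 \frac{J(p)}2\ge\sigma(y_0)\int_0^1y^{18}\sqrt{1-y}\;b(y)\dd y.
\]
Let $Y$ have the beta law with parameters $19$ and $3/2$. As
$y^4(1+y)e^{-3.8y}$ increases on $[0,1]$,
\[
 \E\,b(Y)\ge\E(1-Y)-2e^{-3.8}\,\E Y^{-4}
 =\frac3{41}-2e^{-3.8}\,
 \frac{19.5\cdot18.5\cdot17.5\cdot16.5}{18\cdot17\cdot16\cdot15}
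 >0.073-0.064>0.
\]

{\em The case $m\ge3$.} With $u=1-\cos t$ we have
$J(p)=\int_0^2f(1-u)\,u\sin(mt)\dd u$. Put $u_0:=1-\cos(\pi/m)\le\frac12$. Let
$J_0$ be the integral over $[0,u_0]$, where the integrand is nonnegative. For
$mt\in[0,\pi]$, the quantity $\beta u=\frac23m^2(1-\cos t)$ lies between
$6(1-\cos(mt/3))$ and $(mt)^2/3$. Consequently $\beta u_0\ge3$, and
$\beta u\in[\frac14,\frac74]$ implies $mt\in[\frac\pi4,\frac{3\pi}4]$, hence
$\sin(mt)\ge2^{-1/2}$.

By \eqref{f}, $f(1-u)e^{\beta u}$ decreases on $[0,1]$. Let $C$ be its value at
$u_0$. Then
\begin{align}
 J_0&\ge\frac C{\sqrt2\,\beta^2}\int_{1/4}^{7/4}re^{-r}\dd r
   \ge\frac{0.35\,C}{\beta^2},\label{J0}\\
 \int_{u_0}^1f(1-u)\,u\dd u&\le\frac C{\beta^2}\int_3^\infty re^{-r}\dd r
   \le\frac{0.2\,C}{\beta^2}.\label{J1}
\end{align}
On $[1,2]$ put $u=1+y$. By \eqref{f} and convexity,
$|f(-y)|\le e^{-\nu(1-y)-2\beta y}\le(1-y)e^{-\nu}+ye^{-2\beta}$, so that
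\begin{equation}\label{J2}
 \int_1^2|f(1-u)|\,u\dd u\le\tfrac23e^{-\nu}+\tfrac56e^{-2\beta}.
\end{equation}
The logarithmic series gives
$\log(1-p_iu)\ge-p_i(1-p_i)u+p_i^2\log(1-u)$ for $0\le u<1$. Thus
\[
 \log C\ge(\beta-v)u_0+(\nu-v)\log(1-u_0)\ge\beta-\nu .
\]
As $\beta\ge6$, it follows that
$\frac23e^{-\nu}\le\frac23Ce^{-\beta}\le24e^{-6}C\beta^{-2}\le0.06\,C\beta^{-2}$.
Since $0.2+0.06<\frac34\cdot0.35$, the bounds \eqref{J0}--\eqref{J2} yield
\[
 J(p)\ge\tfrac14J_0-\tfrac56e^{-2\beta}.
\]
Finally let $\beta u\in[\frac14,\frac12]$. Then $u\le\frac1{12}$ and
$\nu\le\frac{25}6\beta$, so
$f(1-u)\ge(1-u)^\nu\ge e^{-\nu u/(1-u)}\ge e^{-25/11}$. This gives
\[
 J_0\ge2^{-1/2}e^{-25/11}\cdot\tfrac3{32}\,\beta^{-2}>0.006\,\beta^{-2},
\]
whereas $\frac56e^{-2\beta}\le30e^{-12}\beta^{-2}<0.0002\,\beta^{-2}$.\Halmos

\stm{Lemma}\label{dichotomy}
{\sl For $0\le\lambda\le(m+2)^2$ we have
$M_m(\lambda)\le\max\big(\Psi(z^\lambda),H_m(\lambda)\big)$. Moreover, $H_m$ is
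convex on $[\gamma,(m+2)^2]$.}

\Proof Let $n\ge\max(2,20\lambda)$, and let $p$ maximize $q_m$ on
$\{p\in[0,1]^n:|p|=\lambda\}$. If $v(p)\le\gamma$, then
$q_m(p)\le\Psi(z^\lambda)$ by Lemma \ref{small}.

Suppose that $v(p)>\gamma$ and that the coordinates of $p$ are not all equal.
Choose a smallest coordinate $p_i\le\frac1{20}$ and some $p_j\ne p_i$. Deleting
both leaves a vector $p'$ with $v(p')>\gamma-\frac1{20}-\frac14=\beta$. By
\eqref{Fq} and $(1-\cos t)\cot(t/2)=\sin t$, the value $q_m(p)$ is the sum of
$p_ip_jJ(p')/\pi$ and a function of $p'$ and $p_i+p_j$. By Lemma \ref{large},
replacing $p_i$ and $p_j$ by their mean strictly increases $q_m$, which is
impossible.

So the maximum is at most the larger of $\Psi(z^\lambda)$ and
$q_m(\frac\lambda n,\ldots,\frac\lambda n)$. Since zeros may be appended to $p$,
the maximum increases to $M_m(\lambda)$ as $n\to\infty$. This proves the first
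claim. The second follows from Lemma \ref{large} and
$\pi H_m''(\lambda)=\lim_nJ(\frac\lambda n,\ldots,\frac\lambda n)$.\Halmos

\medskip
We next compare the two bounds at the points of $N_m$. Put
$\Delta(k):=H_m(k)-\phi_m(k)$. Its leading term vanishes at $k=m^2$, so a second
term is needed.

\stm{Lemma}\label{expansion}
{\sl Let $k\in N_m$ with $k\ge7$, and put $x:=m/\sqrt k$. Then
\begin{equation}\label{Delta}
 \Delta(k)=\frac{xe^{-x^2/2}}{4\sqrt{2\pi}\,k^2}\big(k-m^2+R(x^2)+\theta\big),
\end{equation}
where $R(y):=(y^3-9y^2-7y+51)/48$ and
$|\theta|\le e^{x^2/2}(0.62+0.4x+0.14x^2)/k$.}

\Proof For $s>0$ put
\[
 t_1(s):=2\arcsin\big(\min(s/2,1)\big),\qquad
 t_2(s):=\arccos e^{-s^2/2},\qquad g(s):=\frac{s^2/2}{\sinh(s^2/2)}.
\]
The substitution $t=t_1(s)$ in \eqref{FH} gives
\begin{equation}\label{Hs}
 H_m(\lambda)=\frac2\pi\int_0^\infty e^{-\lambda s^2/2}\sin(mt_1)\,\frac{\dd s}s.
\end{equation}
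Since $k+m$ is odd, \eqref{Fq} and the reflection $t\mapsto\pi-t$ give
\[
 \phi_m(k)=\frac2\pi\int_0^{\pi/2}\cos^kt\;\frac{\sin(mt)}{\sin t}\dd t .
\]
Substituting $t=t_2(s)$ here, we obtain
\begin{equation}\label{DeltaInt}
 \Delta(k)=\frac2\pi\int_0^\infty e^{-ks^2/2}D(s)\,\frac{\dd s}s,\qquad
 D:=\sin(mt_1)-g\sin(mt_2).
\end{equation}
We approximate $D$ by
\[
 T(s):=m\Big(\frac{s^3}8+\frac{s^5}{384}\Big)\cos(ms)
 +\Big(\frac{s^4}{24}+\frac{m^2s^6}{384}\Big)\sin(ms).
\]
Repeated differentiation of
$\int_0^\infty e^{-ks^2/2}\cos(ms)\dd s=\sqrt{\pi/(2k)}\,e^{-m^2/(2k)}$ with
respect to $m$ shows that \eqref{DeltaInt}, with $T$ in place of $D$, equals
\[
 \frac{xe^{-x^2/2}}{4\sqrt{2\pi}\,k^2}\Big(k(1-x^2)
 +\frac{(x^4-6x^2+3)+x(x^5-10x^3+15x)-16(x^2-3)}{48}\Big).
\]
This is \eqref{Delta} without $\theta$. It remains to estimate $D-T$.

Let first $s\le\sqrt3$. The series of $t_1$ has nonnegative coefficients, and
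$t_1(\sqrt3)=2\pi/3$. Therefore
\[
 A:=t_1-s=\frac{s^3}{24}+\frac{3s^5}{640}+\alpha_1s^7,\qquad
 0\le\alpha_1\le0.00156.
\]
From $1+y^2/6+y^4/120\le(\sinh y)/y\le e^{y^2/6}$ we get
\begin{equation}\label{g}
 1-\frac{s^4}{24}\le e^{-s^4/24}\le g\le1-\frac{s^4}{24}+\frac{7s^8}{5760}.
\end{equation}
With $r:=s^2/4\le\frac34$ we have $t_2'=e^{-r}\sqrt g$. By \eqref{g} and
$\sqrt g\le(1+g)/2$,
\[
 1-r^2/3\le\sqrt g\le1-r^2/3+7r^4/45.
\]
Together with $1-r+r^2/2-r^3/6\le e^{-r}\le1-r+r^2/2$, this gives
$0\le t_2'-(1-r+r^2/6)\le r^3/3$. Integrating,
\[
 B:=s-t_2=\frac{s^3}{12}-\frac{s^5}{480}-\alpha_2s^7,\qquad
 0\le\alpha_2\le\frac1{1344}.
\]
In particular $0\le A-s^3/24\le0.00937s^5$ and $0\le s^3/12-B\le0.00432s^5$.
Also $0\le A\le0.07s^3$ and $0\le B\le s^3/12$. It follows that
\begin{gather*}
 \Big|A+B-\frac{s^3}8-\frac{s^5}{384}\Big|\le0.00156s^7,\qquad
 \Big|\frac{B^2-A^2}2-\frac{s^6}{384}\Big|\le0.00089s^8,\\
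 \frac{A^3+B^3}6\le0.00016s^9.
\end{gather*}
Taylor's formula at $ms$, and \eqref{g}, give
\begin{gather*}
 \Big|\sin(mt_1)-\sin(mt_2)-m(A+B)\cos(ms)-m^2\frac{B^2-A^2}2\sin(ms)\Big|
 \le m^3\frac{A^3+B^3}6,\\
 \Big|(1-g)\sin(mt_2)-\frac{s^4}{24}\sin(ms)\Big|
 \le\frac{ms^7}{288}+\frac{7s^8}{5760}.
\end{gather*}
Using $m\ge2$, we conclude that
\[
 |D-T|\le0.0051\,ms^7+0.0012\,m^2s^8+0.00016\,m^3s^9\qquad(s\le\sqrt3).
\]

For $s\ge\sqrt3$ we simply use $|D-T|\le2+|T|\le m^2s^6/25$. As $k\ge7$,
\[
 \frac{m^2}{25}\int_{\sqrt3}^\infty s^5e^{-ks^2/2}\dd s
 =\frac{x^2}{k^3}\cdot\frac{4k}{25}\Big(\frac{9k^2}4+3k+2\Big)e^{-3k/2}
 \le0.0042\,\frac{x^2}{k^3}.
\]
The integrals $\int_0^\infty s^je^{-s^2/2}\dd s$ for $j=6,7,8$ equal
$15\sqrt{\pi/2}$, $48$ and $105\sqrt{\pi/2}$. Altogether,
\[
 \int_0^\infty e^{-ks^2/2}|D-T|\,\frac{\dd s}s
 \le\frac x{k^3}\,(0.0959+0.0618x+0.0211x^2).
\]
Multiplying by $8\sqrt{2/\pi}\,k^2e^{x^2/2}/x$ gives the bound on $\theta$.
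\Halmos

\stm{Lemma}\label{signs}
{\sl Let $k\in N_m$. Then $\Delta(k)<0$ if $\gamma<k\le m^2-1$, and
$\Delta(k)>0$ if $k\ge m^2+1$. Further, $m^2\pm1\in N_m$ and
$\Delta(m^2-1)+\Delta(m^2+1)>0$.}

\Proof The only pairs $(m,k)$ concerned with $k<7$ are $(2,3)$ and $(2,5)$. We
have $H_2(\lambda)=2e^{-\lambda}\big(I_0(\lambda)+(1-1/\lambda)I_1(\lambda)\big)$,
and the power series of $I_0$ and $I_1$ give
\[
 H_2(3)=0.7484\ldots,\quad\phi_2(3)=0.75,\qquad
 H_2(5)=0.6294\ldots,\quad\phi_2(5)=0.625.
\]
This settles these two pairs, and also the last claim for $m=2$.

For $k\ge7$ let $\kappa(k)$ be the last factor in \eqref{Delta}. The polynomial
$R$ decreases on $[0,\frac32]$, with $R(1)=\frac34$ and $R(\frac98)>0.69$.

If $k\ge m^2+1$, then $x<1$ and $|\theta|<0.28$, so $\kappa(k)>1.4$.

If $\gamma<k\le m^2-3$, then $1<x^2<\frac32$ and $|\theta|<0.41$, so
$\kappa(k)<0$.

If $k=m^2-1\ge8$, then $1<x^2\le\frac98$ and $|\theta|\le2.11/k$. For $k=8$ we
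have $R(x^2)=0.690\ldots$ and $|\theta|<0.27$. For $k\ge15$ we have
$|\theta|<0.15$. In either case $-0.6<\kappa(k)<0$.

Finally, the first factor in \eqref{Delta} is proportional to
$k^{-5/2}e^{-m^2/(2k)}$. For $m\ge3$, its value at $m^2-1$ is at most
$(10/8)^{5/2}<2$ times its value at $m^2+1$. Since $2\cdot0.6<1.4$, the last
claim follows.\Halmos

\medskip
The next lemma removes the restriction $\lambda\le(m+2)^2$.

\stm{Lemma}\label{descent}
{\sl Let $m\in\N$ and $|p|=\lambda>0$. If $q_{m+2}(p)\le H_{m+2}(\lambda)$, then
$q_m(p)\le H_m(\lambda)$.}

\Proof Put $b_k:=\P(K_p\le k)-\P(\Pi_\lambda\le k)$, which is positive for large
$k$. As $f_p$ has only real roots, Newton's inequalities show that
$k!\,\P(K_p=k)$ is log-concave, and its support is an interval. Hence the set of
$k$ with $\P(K_p=k)>\P(\Pi_\lambda=k)$ is an interval. So $b_k$, starting from
$b_{-1}=0$, first decreases, then increases, and then decreases to $0$.

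Let $k$ range over the points of $N_m$ with $k\ge m-1$. By the above, there is
such a point $k_1$ with $b_k\le0$ for $k<k_1$ and $b_k\ge0$ for $k\ge k_1$. By
\eqref{w}, the ratio
\[
 c_k:=\frac{w_{m+2}(k)}{w_m(k)}=\frac{m+2}m\cdot\frac{k+1-m}{k+3+m}
\]
is nonnegative and increasing. Since $\phi_m(j)=\sum_{k\ge j}w_m(k)$, and
likewise for $m+2$, we get
\[
 0\ge q_{m+2}(p)-H_{m+2}(\lambda)=\sum_kc_kw_m(k)b_k
 \ge c_{k_1}\sum_kw_m(k)b_k=c_{k_1}\big(q_m(p)-H_m(\lambda)\big).
\]
If $c_{k_1}=0$, then $k_1=m-1$ and the first sum is positive, a contradiction.
So $c_{k_1}>0$, and the claim follows.\Halmos

\stm{Theorem}\label{main}
{\sl Let $m\ge2$ be an integer and let $\lambda\ge0$.

{\bf(a)} If $\lambda\ge m^2$, then $M_m(\lambda)=H_m(\lambda)$.

{\bf(b)} If $\lambda\le m^2-1$, then
$L_m(\lambda+1)\le M_m(\lambda)\le L_m(\lambda)$. If in addition
$\lambda\in N_m$, then $M_m(\lambda)=\phi_m(\lambda)$. Moreover,
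$M_m(m^2-1)>H_m(m^2-1)$.

{\bf(c)} In every case,
$M_m(\lambda)\le\max\big(L_m(\lambda),H_m(\lambda)\big)$.}

\Proof {\bf(a)} By Lemma \ref{concave}, $\widehat H-\Psi$ is concave between
consecutive points $z^k$ with $k\in N_m$. Its value at $z^k$ is $\Delta(k)$,
which is positive for $k\ge m^2+1$ by Lemma \ref{signs}. Since
$z^{m^2}=(z\cdot z^{m^2-1}+z^{m^2+1})/(1+z)$, the same two lemmas give
\[
 (\widehat H-\Psi)(z^{m^2})\ge\frac{z\Delta(m^2-1)+\Delta(m^2+1)}{1+z}>0.
\]
Hence $\Psi(z^\lambda)\le H_m(\lambda)$ for all $\lambda\ge m^2$. Lemma
\ref{dichotomy} now yields $M_m\le H_m$ on $[m^2,(m+2)^2]$, for every $m\ge2$.

For general $\lambda\ge m^2$, choose $m'\in\{m,m+2,\ldots\}$ with
$m'^2\le\lambda\le(m'+2)^2$, and descend from $m'$ to $m$ by Lemma
\ref{descent}. The inequality $M_m\ge H_m$ was noted after \eqref{FH}.

{\bf(b)} For $\lambda\le\gamma$, Lemmas \ref{concave} and \ref{small} give
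$H_m(\lambda)\le M_m(\lambda)\le L_m(\lambda)$, because $v(p)\le|p|$. Thus
$H_m\le L_m$ holds at $\gamma$. By Lemma \ref{signs}, it also holds at all
points of $N_m$ in $]\gamma,m^2-1]$. Between these points $L_m$ is affine, and
$H_m$ is convex by Lemma \ref{dichotomy}. So $H_m\le L_m$ on $[\gamma,m^2-1]$,
and Lemmas \ref{concave} and \ref{dichotomy} give $M_m\le L_m$ there.

For the lower bound take $p=(1,\ldots,1,\lambda-\lfloor\lambda\rfloor)$ with
$\lfloor\lambda\rfloor$ ones. We have $\phi_m(j)\ge L_m(j+1)$ for $j\in\N_0$,
and $L_m$ is affine between consecutive integers. Hence
$q_m(p)\ge L_m(\lambda+1)$. If $\lambda\in N_m$, then
$q_m(p)=\phi_m(\lambda)=L_m(\lambda)$. The last claim is $\Delta(m^2-1)<0$.

{\bf(c)} Combine (a) with Lemmas \ref{concave} and \ref{dichotomy}.\Halmos

\stm{Corollary}\label{conc}
{\sl Let $m\in\N$ and $\lambda\ge0$. Over all situations covered by Theorem
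\ref{isom} with $|p|\ge\lambda$, the supremum of $\P(X_n\cdots X_1x\in U)$ is
$M_m(\lambda)$. If $\lambda\ge m^2$, it equals $H_m(\lambda)$ and satisfies
\[
 \Big|H_m(\lambda)-\Big(2\Phi\Big(\frac m{\sqrt\lambda}\Big)-1\Big)\Big|
 \le\frac m{8\lambda^{3/2}},
\]
where $\Phi$ is the standard normal distribution function.}

\Proof Condition \eqref{coupling} persists when the $p_i$ are decreased, so we
may assume $|p|=\lambda$. Now use Theorem \ref{isom}, the remark following it,
and Theorem \ref{main} or \eqref{Kanter}.

If $t_1$ is replaced by $s$, the right side of \eqref{Hs} becomes
$2\Phi(m/\sqrt\lambda)-1$. We have $|t_1-s|\le(\pi-2)s^3/8$, by the power series
for $s\le2$ and directly for $s\ge2$. So the error is at most
$\sqrt{2/\pi}\,(\pi-2)m/(8\lambda^{3/2})$.\Halmos

\stm{Corollary}\label{tails}
{\sl Let $S$ be the sum of independent symmetric real random variables
$X_1,\ldots,X_n$. For $h>0$ and $t\ge0$ put
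$\lambda:=\sum_i\P(|X_i|\ge h)$ and $m:=\lfloor t/h\rfloor+1$. Then
\[
 \P(|S|>t)\ge
 \begin{cases}
  1-L_m(\lambda)&\text{if }\lambda\le m^2-1,\\
  1-\max(L_m(\lambda),H_m(\lambda))&\text{if }m^2-1<\lambda<m^2,\\
  1-H_m(\lambda)&\text{if }\lambda\ge m^2.
 \end{cases}
\]
The first bound is attained if $\lambda\in N_m$. For given $\lambda\ge m^2$, the
third is the infimum of $\P(|S|>mh)+\frac12\P(|S|=mh)$.}

\Proof The set $]-mh,mh]$ is $m$-small and contains $[-t,t]$. By symmetry, $S$
misses it with probability $\P(|S|>mh)+\frac12\P(|S|=mh)$. Apply Theorem
\ref{isom} together with Theorem \ref{main} or \eqref{Kanter}. The optimality
claims follow by taking $S=hW_\lambda$, and
$S/h\sim\mathrm Q_{(\lambda/n,\ldots,\lambda/n)}$ with $n\to\infty$,
respectively.\Halmos

\medskip\noindent{\bf Remark.} On the real line, symmetry can be dropped from
the concentration bound. Ju\v skevi\v cius (2022, Theorem 1.2) shows in
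particular the following. If $p\in[0,1]^n$ and independent real $X_i$ satisfy
$\P(x<X_i\le x+2)\le1-p_i/2$ for all $x$, then
$\P(x<\sum X_i\le x+2m)\le q_m(p)$ for all $x$. Theorem \ref{main} therefore
extends his Corollary 1.4, the Bessel bound for $m=1$, to every $m$ with
$m^2\le|p|$.

\section{Historical notes}\label{sec4}

The induction proving Theorem \ref{isom} is Kleitman's (1970), as arranged for
$m$ sets by Mattner (2006). There the disjoint translate is found with a linear
functional; Lemma \ref{split} uses a cycle of sets instead. Noncommutative
Littlewood--Offord inequalities for point probabilities are due to Tiep \& Vu
(2015) and to Ju\v skevi\v cius \& \v Semetulskis (2017). The latter obtained
optimal bounds in arbitrary groups by a Kleitman type argument. Decomposing
nonsymmetric laws into two point laws, which is what \eqref{coupling} amounts
to, is a familiar device; see Le Cam (1986) and Leader \& Radcliffe (1994).

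Identity \eqref{Kanter} was stated by Kanter (1976). Baricz \& Pog\'any (2013)
found a gap in his argument, which does not affect the proof of Mattner \& Roos
(2007). That proof takes absolute values in \eqref{Fq} and relies on the kernel
being nonnegative, as it is only for $m=1$. Our substitution
$\cos t=e^{-s^2/2}$ is a variant of one used there.

Varying two coordinates at a time, as in Lemma \ref{dichotomy}, goes back to
Hoeffding (1956). The exponential moment estimate in Lemma \ref{small} is
Bennett's (1962). The use of Newton's inequalities for Bernoulli convolutions,
as in Lemma \ref{descent}, is classical; compare Samuels (1965).

\bigskip\noindent{\Large\bf References}
{\footnotesize
\begin{description}
\item[\sc Baricz, \'A. \& Pog\'any, T.K. (2013).] On a sum of modified Bessel
functions. arXiv:1301.5429.
\item[\sc Bennett, G. (1962).] Probability inequalities for the sum of
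independent random variables. {\it J.\ Amer.\ Statist.\ Assoc.} {\bf 57}, 33--45.
\item[\sc Hoeffding, W. (1956).] On the distribution of the number of successes
in independent trials. {\it Ann.\ Math.\ Statist.} {\bf 27}, 713--721.
\item[\sc Ju\v skevi\v cius, T. (2022).] The sharp form of the
Kolmogorov--Rogozin inequality and a conjecture of Leader--Radcliffe.
arXiv:2201.09861.
\item[\sc Ju\v skevi\v cius, T. \& \v Semetulskis, G. (2017).] Optimal
Littlewood--Offord inequalities in groups. arXiv:1707.01085.
\item[\sc Kanter, M. (1976).] Probability inequalities for convex sets and
multidimensional concentration functions. {\it J.\ Multivariate Anal.} {\bf 6},
222--236.
\item[\sc Kleitman, D. (1970).] On a lemma of Littlewood and Offord on the
distributions of linear combinations of vectors. {\it Advances in Math.}
{\bf 5}, 155--157.
\item[\sc Leader, I. \& Radcliffe, A.J. (1994).] Littlewood--Offord inequalities
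for random variables. {\it SIAM J.\ Discrete Math.} {\bf 7}, 90--101.
\item[\sc Le Cam, L. (1986).] {\it Asymptotic Methods in Statistical Decision
Theory.} Springer, New York.
\item[\sc Mattner, L. (2006).] Lower bounds for tails of sums of independent
symmetric random variables. arXiv:math/0609200.
\item[\sc Mattner, L. \& Roos, B. (2007).] A shorter proof of Kanter's Bessel
function concentration bound. {\it Probab.\ Theory Related Fields} {\bf 139},
191--205. Numbering as in arXiv:math/0603522.
\item[\sc Samuels, S.M. (1965).] On the number of successes in independent
trials. {\it Ann.\ Math.\ Statist.} {\bf 36}, 1272--1278.
\item[\sc Tiep, P.H. \& Vu, V.H. (2015).] Non-abelian Littlewood--Offord
inequalities. arXiv:1506.01958.
\end{description}}

\end{document}
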